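# Optimal Federated Optimization by Plain Local Training: SCAFFOLD with Synchronous and Asynchronous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard analyses of federated learning with a fixed number $K$ of local SGD steps shrink the learning rate as $K$ and the delays grow. Under arbitrary data heterogeneity, they certify no saving in communication from local work. We show that neither reduction is needed once clients use control variates.

We first prove that SCAFFOLD, unmodified, minimizes smooth strongly convex losses with condition number $\kappa$ in $\mathcal O((\kappa/K+K)\log(1/\epsilon))$ rounds when gradients are exact. It thus reaches the optimal $\sqrt\kappa\log(1/\epsilon)$ rounds without momentum, proximal subproblems, or a random number of steps. We then make SCAFFOLD asynchronous by letting each client download a time average of the global model. This scheme is stable for all update times and all amounts of local work. Finally, we determine the minimax error of asynchronous federated learning on Lipschitz convex losses. Suppose that client $i$ has importance $p_i$ and Lipschitz constant $G_i$, has time for $N_i$ updates of $K_i$ steps, and that no client dominates. For a solution within distance $R$, the minimax error is

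$$\Theta\Big(R\sum_i p_iG_i\Big[\frac1{N_i}+\frac1{\sqrt{K_iN_i}}\Big]\Big),$$

and asynchronous SCAFFOLD attains it.

## 1 Introduction

In federated learning (FL), a server trains one model on data that stay with its clients. Communication is slow and clients have unequal hardware, which motivates two practices. Clients run several steps of stochastic gradient descent (SGD) between messages, as in FedAvg (McMahan et al., 2017), and the server aggregates their contributions without waiting for the slowest one.

Fraboni et al. (2022) analyze both practices in a single framework with heterogeneous data, and derive aggregation weights under which asynchronous FedAvg converges to the right optimum. In their bounds, local work and delays appear as sources of error. The local learning rate is at most $1/(48KL)$, where $L$ is the smoothness constant, and the effective learning rate is further divided by the largest delay. The error also involves the period of the clients' joint schedule, which can be exponential in their number. This leaves open how much the two practices can gain.

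The question is unsettled even without delays. SCAFFOLD (Karimireddy et al., 2020) removes the bias of FedAvg with control variates, but its analysis needs a learning rate of order $1/(KL)$ and a number of rounds linear in $\kappa$. Mishchenko et al. (2022) obtained $\sqrt\kappa$ rounds by drawing the number of local steps from a geometric distribution. The same rate is possible when clients solve regularized subproblems accurately enough (Pathak and Wainwright, 2020; Grudzień et al., 2023). For a fixed number of plain steps, later analyses remain unaccelerated (Alghunaim, 2024; Mangold et al., 2025) or concern quadratic losses (Mangold and Moulines, 2025). To our knowledge, whether SCAFFOLD itself accelerates has remained open.

This work proves that it does, and that the mechanism survives asynchronicity. We show that $K$ steps of SGD satisfy almost the same inequality as an exact proximal step, however large $K$ is. Consequently, local work dissipates a quadratic energy which the aggregation of SCAFFOLD conserves exactly. Delaying a vector or averaging it over time cannot create energy, and this yields an asynchronous scheme whose stability does not depend on the delays. The last idea is borrowed from passivity-based control (Anderson and Spong, 1989; Hatanaka et al., 2018).

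Section 2 defines the algorithms. Section 3 states their guarantees and a lower bound for all randomized asynchronous schemes. Section 4 derives the resulting complexities and compares them with earlier ones.

## 2 Background

We describe the optimization problem in Section 2.1, the work of a client in Section 2.2, and the work of the server in Section 2.3. Section 2.4 combines them into an asynchronous scheme.

### 2.1 Federated Optimization Problem

Each of $M$ clients has a convex loss $\mathcal L_i$ on a Euclidean space and an importance $p_i>0$, with $\sum_ip_i=1$. The goal is to minimize

$$\mathcal L(\theta)=\sum_{i=1}^Mp_i\mathcal L_i(\theta).\tag{1}$$

We fix a minimizer $\theta^*$ and an initial model with $\|\theta^0-\theta^*\|\le R$. There are subgradients $h_i^*\in\partial\mathcal L_i(\theta^*)$ with $\sum_ip_ih_i^*=0$. Their norms $\zeta_i=\|h_i^*\|$ measure data heterogeneity and may be arbitrarily large. We set

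$$D_i(\theta)=\mathcal L_i(\theta)-\mathcal L_i(\theta^*)-\langle h_i^*,\theta-\theta^*\rangle\ge0,$$

so that $\mathcal L(\theta)-\mathcal L(\theta^*)=\sum_ip_iD_i(\theta)$.

### 2.2 Local Work with Control Variates

Given a model $x$ and a control variate $h$, client $i$ performs $K_i$ steps with its stochastic subgradient $g_i$:

$$y_0=x,\qquad y_k=y_{k-1}-\eta_{i,k}\big(g_i(y_{k-1})-h\big).\tag{2}$$

It ends at $y=y_{K_i}$ and returns the message $a=y-\gamma_ih$, where $\gamma_i=\sum_k\eta_{i,k}$. Noise enters our bounds through

$$\bar\eta_i=\sum_{k=1}^{K_i}\frac{\eta_{i,k}^2}{\sum_{l\ge k}\eta_{i,l}}.$$

We use two schedules. The *constant* schedule $\eta_{i,k}=\gamma_i/K_i$ has $\bar\eta_i=H_i\gamma_i/K_i$, where $H_i=\sum_{k\le K_i}1/k$. The *linear* schedule $\eta_{i,k}=\frac{2\gamma_i(K_i+1-k)}{K_i(K_i+1)}$ has $\bar\eta_i\le4\gamma_i/K_i$.

### 2.3 Server Aggregation Scheme

Messages $a_1,\dots,a_M$ define a global model and new control variates by

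$$\theta=\sum_id_ia_i,\qquad h_i=\frac{\theta-a_i}{\gamma_i},\qquad\text{where }d_i=\frac{p_i/\gamma_i}{\sum_jp_j/\gamma_j}.\tag{3}$$

These weights ensure $\sum_ip_ih_i=0$. With $a_i^*=\theta^*-\gamma_ih_i^*$, we have $a_i-a_i^*=(\theta-\theta^*)-\gamma_i(h_i-h_i^*)$. The cross terms cancel in the weighted sum of squares, which gives the conservation law

$$\sum_id_i\|a_i-a_i^*\|^2=\|\theta-\theta^*\|^2+\sum_id_i\gamma_i^2\|h_i-h_i^*\|^2.\tag{4}$$

**SCAFFOLD.** We use the standard version, Option II of Karimireddy et al. (2020). Here $p_i=1/M$, all clients perform $K$ steps with a constant learning rate $\eta_l$, and $\gamma=K\eta_l$. Client $i$ stores a vector $c_i$, initially zero, and $c$ is the mean of these vectors. Each round samples a uniform set $S$ of $m$ clients. They run (2) from $(\theta,c_i-c)$ and end at $y_i$. Then

$$c_i\leftarrow c_i-c+\frac{\theta-y_i}{\gamma}\quad(i\in S),\qquad\theta\leftarrow\theta+\frac{\eta_g}m\sum_{i\in S}(y_i-\theta).\tag{5}$$

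When $m=M$ and $\eta_g=1$, a round is exactly (2) followed by (3), with $h_i=c_i-c$.

### 2.4 Asynchronicity in Clients Updates

As in Section 4.1 of Fraboni et al. (2022), client $i$ needs a fixed time $\tau_i$ for one update, including communication. The $\tau_i$ are arbitrary positive reals. We write $I_i^j=[j\tau_i,(j+1)\tau_i)$ for the periods of client $i$, and $N_i=T/\tau_i$ for a training time $T$.

> **Algorithm 1: Asynchronous SCAFFOLD**
>
> Set $a_i^0=a_i^1=\theta^0$. During $I_i^j$, the message in force for client $i$ is $a_i(t)=a_i^j$. Equation (3) defines $\theta(t)$ and $h_i(t)$ from the messages in force.
>
> In every period $j\ge1$, client $i$:
> 1. obtains $x_i^j=\frac1{\tau_i}\int_{I_i^{j-1}}\theta(t)\,dt$ and sets $h_i^j=(x_i^j-a_i^{j-1})/\gamma_i$;
> 2. runs (2) from $(x_i^j,h_i^j)$ and ends at $y_i^j$;
> 3. delivers $a_i^{j+1}=y_i^j-\gamma_ih_i^j$ at the end of the period.

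Note that $h_i^j$ is the average of $h_i(t)$ over $I_i^{j-1}$. The server stores only $\theta$ and its running integral. At a delivery, it adds $d_i(a_i^{j+1}-a_i^j)$ to $\theta$ and replies with the integral, so one vector travels in each direction. No client waits for another.

When all the $\tau_i$ are equal, the even and odd periods form two interleaved runs of the synchronous iteration (2)–(3).

## 3 Convergence of Federated Problem (1)

After listing the assumptions, we analyze one local update in Section 3.2. We deduce the convergence of SCAFFOLD in Section 3.3 and of Algorithm 1 in Section 3.4. Section 3.5 gives the lower bound.

### 3.1 Assumptions

**Assumption 1 (Convexity and regularity).** Each $\mathcal L_i$ is convex and, for all $x,y$ and $g\in\partial\mathcal L_i(x)$,

$$\mathcal L_i(y)\le\mathcal L_i(x)+\langle g,y-x\rangle+\tfrac{L_i}2\|y-x\|^2+2G_i\|y-x\|.$$

This covers $L_i$-smooth losses, with $G_i=0$, and $G_i$-Lipschitz losses, with $L_i=0$.

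**Assumption 2 (Local SGD).** Each $g_i(x)$ uses a fresh sample, has its mean in $\partial\mathcal L_i(x)$, and has variance at most $\sigma_i^2$. The learning rates are positive and satisfy $\eta_{i,k}L_i\le1/2$.

The condition on the learning rates involves neither $K_i$ nor the update times. The next assumption is used only for linear rates.

**Assumption 3 (Strong convexity).** Each $\mathcal L_i$ is $\mu$-strongly convex, and $G_i=0$.

We set $\Sigma_i=(2G_i+\sigma_i)^2$ and $\nu_i=4\gamma_i\bar\eta_i\Sigma_i$. Both vanish for smooth losses with exact gradients. We drop the index $i$ from quantities shared by all clients.

### 3.2 Local Work as a Proximal Step

**Theorem 1.** *Under Assumptions 1 and 2, let client $i$ run (2) from $(x,h)$ and end at $y$. Let $\phi=\mathcal L_i-\langle h,\cdot\rangle$. For every $z$,*

$$\mathbb E\big[\|y-z\|^2+2\gamma_i(\phi(y)-\phi(z))\big]\le\|x-z\|^2+\nu_i.\tag{6}$$

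*With the constant schedule, we also have*

$$\mathbb E\Big[\|y-z\|^2+2\gamma_i(\phi(y)-\phi(z))+\frac{\|y-x\|^2}{4H_i}\Big]\le\|x-z\|^2+3\nu_i.\tag{7}$$

The proof is in Appendix A. The exact proximal point of $\gamma_i\phi$ at $x$ satisfies (7) with $1$ in place of $4H_i$ and no noise term. The local model need not be close to that point. Without noise, (6) is implicit in the classical analysis of gradient descent (Beck and Teboulle, 2009). Its use here comes from the following consequence, which matches the two sides of (4).

**Corollary 1.** *In the setting of Theorem 1, let $a=y-\gamma_ih$ and $u=\gamma_i(h-h_i^*)$. Then*

$$\mathbb E\big[\|a-a_i^*\|^2+2\gamma_iD_i(y)\big]\le\|x-\theta^*\|^2+\|u\|^2+\nu_i.\tag{8}$$

*Under Assumption 3 and with the constant schedule, the dissipation $P=\|x-\theta^*\|^2+\|u\|^2+3\nu_i-\mathbb E\|a-a_i^*\|^2$ satisfies*

$$P\ge\alpha_i\|x-\theta^*\|^2+\beta_i\|u\|^2\qquad\text{and}\qquad P\ge\frac{\mathbb E\|y-x\|^2}{4H_i},\tag{9}$$

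*where*

$$\frac1{\alpha_i}=\frac2{\gamma_i\mu}+8H_i,\qquad\frac1{\beta_i}=2\gamma_iL_i+8H_i.$$

*Proof.* Up to a constant, $\gamma_i\phi(\theta)=\gamma_iD_i(\theta)-\langle u,\theta-\theta^*\rangle$. Also $a-a_i^*=y-\theta^*-u$. Taking $z=\theta^*$ in (6) and adding $\|u\|^2$ to both sides gives (8).

Next take $z=\theta^*+su$ in (7), and use $D_i(z)\le L_is^2\|u\|^2/2$. This gives

$$P\ge\mathbb E\Big[2\gamma_iD_i(y)+\frac{\|y-x\|^2}{4H_i}-2s\langle u,y-x\rangle\Big]+(2s-\gamma_iL_is^2)\|u\|^2.$$

For $s=0$, we obtain the second part of (9). By strong convexity and the Cauchy–Schwarz inequality, we also obtain

$$P\ge\mathbb E\Big[\gamma_i\mu\|y-\theta^*\|^2+\frac{\|y-x\|^2}{4H_i}\Big]\ge2\alpha_i\|x-\theta^*\|^2.$$

For general $s$, completing the square in $y-x$ gives $P\ge(2s-(\gamma_iL_i+4H_i)s^2)\|u\|^2$. At $s=2\beta_i$, this reads $P\ge2\beta_i\|u\|^2$. Averaging the two lower bounds proves the first part of (9). ∎

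### 3.3 Convergence of SCAFFOLD

**Theorem 2.** *Let Assumptions 1 to 3 hold with common constants, and let $\zeta^2=\frac1M\sum_i\zeta_i^2$. For every $K\ge1$, the model of SCAFFOLD after $N$ rounds satisfies*

$$\mathbb E\|\theta^N-\theta^*\|^2\le(1-\rho)^N\Big(R^2+\frac Mm\gamma^2\zeta^2\Big)+\frac{3\eta_g\nu}\rho$$

*in each of the following cases:*

- *(a) $m=M$ and $\eta_g=1$, with $\rho=\min(\alpha,\beta)$;*
- *(b) $1\le m\le M$ and $\eta_g=1/(8H)$, with $\rho=\frac12\min(\eta_g\alpha,\frac mM\beta)$.*

The proof is in Appendix B. Local work acts on the two contraction factors in opposite directions.

**Progress of the model $\alpha$.** This factor is about $K\eta_l\mu$ until it saturates. Each local step is then worth a step of centralized gradient descent, whatever the heterogeneity.

**Progress of the control variates $\beta$.** This factor is about $1/(K\eta_lL)$ for long rounds, because update (5) divides the displacement of a client by $K\eta_l$. Both factors are of order $\sqrt{\mu/L}$ when they are balanced.

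### 3.4 Convergence of Algorithm 1

**Theorem 3.** *Under Assumptions 1 and 2, let $T$ be large enough that $N_i\ge\gamma_iL_i$ for all $i$. Then $\bar\theta=\frac1T\int_0^T\theta(t)\,dt$ satisfies*

$$\mathbb E\mathcal L(\bar\theta)-\mathcal L(\theta^*)\le40\sum_{i=1}^Mp_i\left[\frac{R^2}{\gamma_iN_i}+\frac{\gamma_i(\zeta_i^2+G_i^2)}{N_i}+\bar\eta_i\Sigma_i\right].$$

*The same statement, with $N_i=2N$, holds for the average of $\theta^0,\dots,\theta^{N-1}$ in SCAFFOLD with $m=M$ and $\eta_g=1$.*

The bound is a sum over clients, and no term couples two of them. A slow client affects only its own term, in proportion to its importance.

**Initialization $R^2/(\gamma_iN_i)$.** The denominator is the sum of the learning rates that client $i$ uses in time $T$, as it would be if the client trained alone.

**Data heterogeneity $\gamma_i(\zeta_i^2+G_i^2)/N_i$.** This is the cost of learning the control variates. It vanishes as $T$ grows, even at fixed learning rates.

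**Gradient noise $\bar\eta_i\Sigma_i$.** This is the usual floor of SGD. Delays do not amplify it.

**Theorem 4.** *Under Assumptions 1 to 3 and with constant schedules, define*

$$\bar\alpha=\sum_id_i\alpha_i,\qquad\frac1\lambda=\max\Big(\frac8{\bar\alpha}\sum_id_i\tau_i,\ 3\max_i\frac{\tau_i}{\beta_i}\Big).$$

*The average $\hat\theta$ of $\theta(t)$ over $[0,T]$ with weights proportional to $e^{\lambda t}$ satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{\max_i(R+\gamma_i\zeta_i)^2}{e^{\lambda T}-1}+\frac7{\bar\alpha}\sum_id_i\nu_i.$$

With exact gradients, Algorithm 1 therefore converges linearly for every choice of the $K_i$ and the $\tau_i$. Theorems 3 and 4 are proved in Appendix C.

### 3.5 A Lower Bound for All Asynchronous Schemes

We call *asynchronous scheme* any randomized procedure of the following form. Client $i$ performs one update at a time, and each update lasts $\tau_i$. During an update, it may query the exact value and a subgradient of $\mathcal L_i$ at $K_i$ points. Each point may depend on everything the server knew when the update started, and on the earlier answers in that update. The server learns all the answers when the update ends, and outputs a model at time $T$. Start times, messages, and memory are unrestricted.

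**Theorem 5.** *Suppose that $N_i\ge1$ and $p_iG_i\le\frac23\sum_jp_jG_j$ for all $i$. In sufficiently high dimension, every asynchronous scheme admits convex $G_i$-Lipschitz losses with $\|\theta^0-\theta^*\|\le R$ on which its output $\hat\theta$ satisfies*

$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\ge\frac R{100}\sum_{i=1}^Mp_iG_i\left[\frac1{N_i}+\frac1{\sqrt{K_iN_i}}\right].$$

The proof is in Appendix D. Some balance condition is necessary, since a client that holds the whole objective needs only one message.

## 4 Applications

We now tune the parameters for synchronous FL, client sampling, and asynchronous FL. We write $\kappa=L/\mu$. Table 1 collects the main rates.

| Setting | Earlier guarantee | This work |
|---|---|---|
| SCAFFOLD, all clients (rounds) | $\kappa$ | $\sqrt\kappa$, optimal |
| SCAFFOLD, $m$ clients per round (rounds) | $\frac Mm+\kappa$ | $\frac Mm+\sqrt{\frac Mm\kappa\log2\kappa}$ |
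| Lipschitz convex losses (error) | $GR\big[\frac1N+\frac1{\sqrt{KN}}\big]$, synchronous | $R\sum_ip_iG_i\big[\frac1{N_i}+\frac1{\sqrt{K_iN_i}}\big]$, optimal |

*Table 1: Rates with exact gradients. Round counts omit a factor $\log(1/\epsilon)$.*

### 4.1 SCAFFOLD, Synchronous Federated Learning

**Corollary 2.** *In case (a) of Theorem 2, with exact gradients and $\eta_l=1/(2L)$, SCAFFOLD reaches $\|\theta^N-\theta^*\|^2\le\epsilon(R^2+\gamma^2\zeta^2)$ as soon as*

$$N\ge\Big(\frac{4\kappa}K+9K\Big)\log\frac1\epsilon.$$

*In particular, $K=\lceil\sqrt\kappa\rceil$ gives $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ rounds.*

*Proof.* We have $1/\alpha=4\kappa/K+8H$, $1/\beta=K+8H$, and $H\le K$. ∎

Arjevani and Shamir (2015, Theorem 1) show that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are necessary in high dimension for methods whose iterates lie in the span of local gradients, however many local steps they take. SCAFFOLD is such a method, so Corollary 2 is optimal.

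With stochastic gradients, take $\gamma=1/\sqrt{\mu L}$ and $K\ge2\sqrt\kappa$. Then $1/\rho=2\sqrt\kappa+8H$ and $\nu=4H\gamma^2\sigma^2/K$. Up to logarithms, a mean squared error $\epsilon$ is reached in $\sqrt\kappa$ rounds with $\kappa+\sigma^2/(\mu^2\epsilon)$ steps per client. The noise term does not improve with $M$. The next result, proved in Appendix E, shows that this is a property of SCAFFOLD in the accelerated regime.

**Proposition 1.** *Let $m=M$, $\eta_g=1$, $K\ge2$, and $1/(6L)\le\gamma\le1/(12\mu)$. For every $M$, there are identical $L$-smooth and $\mu$-strongly convex losses, with gradient noise of variance $\sigma^2$, such that*

$$\liminf_{N\to\infty}\ \mathbb E\mathcal L\Big(\frac1N\sum_{n<N}\theta^n\Big)-\mathcal L(\theta^*)\ge c_0\eta_l\sigma^2,$$

*where $c_0>0$ is a universal constant.*

This matches the floor of Theorem 3 up to the factor $H\le1+\log K$.

### 4.2 Client Sampling

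With exact gradients and $\eta_l=1/(2L)$, case (b) of Theorem 2 gives $1/\rho=\mathcal O(H\kappa/K+KM/m)$. Choosing $K=\lceil\sqrt{\kappa\log(2\kappa)\,m/M}\rceil$ gives the second row of Table 1.

Up to the factor $\sqrt{\log2\kappa}$, this rate was previously obtained with regularized subproblems (Grudzień et al., 2023) or a random number of local steps (Condat et al., 2023).

### 4.3 Asynchronous Federated Learning

**Corollary 3.** *Run Algorithm 1 with linear schedules and*

$$\gamma_i=\min\left\{\frac{\min(K_i,N_i)}{4L_i},\ \frac R{\zeta_i+G_i},\ R\sqrt{\frac{K_i}{N_i\Sigma_i}}\right\},$$

*where $\zeta_i$ may be replaced throughout by an upper bound. Under Assumptions 1 and 2,*

$$\mathbb E\mathcal L(\bar\theta)-\mathcal L(\theta^*)=\mathcal O\left(\sum_ip_i\left[\frac{L_iR^2}{N_i\min(K_i,N_i)}+\frac{(\zeta_i+G_i)R}{N_i}+\frac{(G_i+\sigma_i)R}{\sqrt{K_iN_i}}\right]\right).$$

*For $G_i$-Lipschitz losses with $\sigma_i\le G_i$, and under the conditions of Theorem 5, Algorithm 1 is minimax optimal up to a universal constant.*

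*Proof.* The first entry of the minimum ensures $\eta_{i,k}L_i\le1/2$ and $\gamma_iL_i\le N_i$. Substitute $\gamma_i$ and $\bar\eta_i\le4\gamma_i/K_i$ in Theorem 3. Lipschitz losses have $L_i=0$ and $\zeta_i\le G_i$, so the bound then matches Theorem 5. ∎

This quantifies the gain from each practice. With $G_i=G$ and enough local work, the optimal error is of order $GR\sum_ip_i\tau_i/T$. In a synchronous scheme every update lasts $\max_i\tau_i$, so Theorem 5 gives an error $\Omega(GR\max_i\tau_i/T)$. For equal importances, this is larger by a factor of up to order $M$. Without local work, that is, with $K_i=1$, the error is $\Omega(GR\sum_ip_i\sqrt{\tau_i/T})$.

Local work also accelerates the linear rate. For smooth strongly convex losses with exact gradients, learning rates $1/(2L)$, and $K_i\le2\sqrt\kappa$, we have $1/\alpha_i\le36\kappa/K_i$ and $1/\beta_i\le9K_i$. Theorem 4 then gives a training time

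$$\mathcal O\left(\Big[\kappa\sum_i\frac{p_i\tau_i}{K_i}+\max_iK_i\tau_i\Big]\log\frac1\epsilon\right).$$

**Comparison with the distributed optimization literature.** For Lipschitz losses and synchronous rounds, the rate in Table 1 is attained by primal-dual methods with inner proximal loops (Scaman et al., 2018; Lan et al., 2020). The closest work to Corollary 3 is Zhang and Jaillet (2025), where blocks of dual variables are updated at different rates and the number of rounds depends on an average rate. Corollary 3 allows each client its own delay and computation budget, and is matched by a lower bound for every such profile covered by Theorem 5.

Mishchenko et al. (2018) obtain learning rates independent of the delays, without acceleration. For smooth nonconvex objectives, time complexity under data heterogeneity is studied by Tyurin and Richtárik (2023), Maranjyan and Richtárik (2025), and Mahran et al. (2026).

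## 5 Discussion

All our convergence guarantees combine the conservation law (4) with the dissipation of Corollary 1. They show that a fixed number of ordinary local steps achieves the optimal round complexity on smooth strongly convex losses, and the optimal asynchronous error on Lipschitz convex losses. Fraboni et al. (2022) observed that asynchronous FedAvg loses stability as local work increases. Control variates and time-averaged downloads remove this restriction for convex losses.

The results have limits. Clients keep state, and the variance is bounded uniformly rather than only at the optimum. We do not claim optimality for smooth losses with unequal update times or without strong convexity. Update times are fixed. If they vary, an early client can wait and the server can pause its clock for a late one. The iterates are then unchanged, and the bounds hold with $T$ read on that clock.

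## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

We drop the client index and set

$$e_k=4\eta_k^2\Sigma,\qquad\Gamma_k=\sum_{l\ge k}\eta_l,\qquad\phi_k=\mathbb E\phi(y_k),\qquad S_j=2\sum_{k=j}^K\eta_k(\phi_k-\phi_K).$$

Thus $\gamma=\Gamma_1$ and $\nu=\sum_ke_k\Gamma_1/\Gamma_k\ge\sum_ke_k$.

### A.2 Useful Lemmas

**Lemma 1.** *If $z$ is deterministic or a fixed convex combination of $y_0,\dots,y_{k-1}$, then*

$$\mathbb E\big[\|y_k-z\|^2+2\eta_k(\phi(y_k)-\phi(z))+\tfrac14\|y_k-y_{k-1}\|^2\big]\le\mathbb E\|y_{k-1}-z\|^2+e_k.$$

*Proof.* Write $\Delta=y_k-y_{k-1}=-\eta_k(g+\xi)$, where $g\in\partial\phi(y_{k-1})$ and $\xi$ is conditionally centered. Expanding the square and using Assumption 1 give, respectively,

$$\|y_k-z\|^2=\|y_{k-1}-z\|^2-2\eta_k\langle g+\xi,y_k-z\rangle-\|\Delta\|^2,$$

$$\phi(y_k)-\phi(z)\le\langle g,y_k-z\rangle+\tfrac L2\|\Delta\|^2+2G\|\Delta\|.$$

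Add $2\eta_k$ times the second line to the first. Since $\eta_kL\le1/2$, the right side is at most

$$\|y_{k-1}-z\|^2-2\eta_k\langle\xi,y_{k-1}-z\rangle+2\eta_k(\|\xi\|+2G)\|\Delta\|-\tfrac12\|\Delta\|^2.$$

The second term has mean zero. The third is at most $\frac14\|\Delta\|^2+4\eta_k^2(\|\xi\|+2G)^2$, and $\mathbb E(\|\xi\|+2G)^2\le\Sigma$. ∎

The next lemma is the suffix-averaging argument of Shamir and Zhang (2013). The moving reference point in Lemma 3 and the use of a linear schedule follow Zamani and Glineur (2023).

**Lemma 2.** *We have $S_1\ge\sum_ke_k-\nu$, and $S_j\ge-\nu$ for all $j$.*

*Proof.* Let $A_j=\Gamma_j^{-1}\sum_{k\ge j}\eta_k\phi_k$. For $j<K$, summing Lemma 1 over $k>j$ with $z=y_j$ gives $2\Gamma_{j+1}(A_{j+1}-\phi_j)\le\sum_{k>j}e_k$. Hence

$$2(A_{j+1}-A_j)=\frac{2\eta_j}{\Gamma_j}(A_{j+1}-\phi_j)\le\Big(\frac1{\Gamma_{j+1}}-\frac1{\Gamma_j}\Big)\sum_{k>j}e_k.$$

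Sum these inequalities from $j$ to $K-1$. Since $A_K=\phi_K$, we obtain

$$S_j=2\Gamma_j(A_j-\phi_K)\ge-\sum_{k\ge j}e_k(\Gamma_j/\Gamma_k-1).$$

Both claims follow. ∎

**Lemma 3.** *With the constant schedule,*

$$\frac{\mathbb E\|y_K-y_0\|^2}{4H}\le\tfrac14\mathbb E\|y_1-y_0\|^2+S_1+2\nu.$$

*Proof.* The case $K=1$ is immediate. For $K\ge2$, let

$$z_k=\frac2{k(k+1)}\sum_{l=1}^kl\,y_l,\qquad w_k=\frac2{k+1},\qquad r_k=y_k-z_{k-1}\quad(k\ge2).$$

Then $z_1=y_1$ and, for $k\ge2$, $z_k=z_{k-1}+w_kr_k$ and $y_k-z_k=(1-w_k)r_k$. Apply Lemma 1 at step $k+1$ with $z=z_k$, and sum over $1\le k<K$. Since $1-(1-w_k)^2\ge w_k$,

$$Q:=\mathbb E\Big[\|r_K\|^2+\sum_{k=2}^{K-1}w_k\|r_k\|^2\Big]\le2\eta\sum_{k=1}^{K-1}\big(\mathbb E\phi(z_k)-\phi_{k+1}\big)+\nu.$$

By convexity, $\sum_{k<K}\mathbb E\phi(z_k)\le\sum_{l=1}^K2(1-l/K)\phi_l$, and these weights sum to $K-1$. We also have $\sum_jS_j=2\eta\sum_ll(\phi_l-\phi_K)$. Lemma 2 therefore gives

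$$Q\le2S_1-\frac2K\sum_{j=1}^KS_j-S_2+\nu\le2S_1+4\nu.$$

Finally, $y_K-y_0=(y_1-y_0)+\sum_{k=2}^{K-1}w_kr_k+r_K$. By Cauchy–Schwarz,

$$\mathbb E\|y_K-y_0\|^2\le\Big(4+2\sum_{k=2}^{K-1}w_k+2\Big)\Big(\tfrac14\mathbb E\|y_1-y_0\|^2+\tfrac12Q\Big).$$

The first factor equals $4H$. ∎

### A.3 Proof of Theorem 1

Summing Lemma 1 over $k$ with a fixed $z$ gives

$$\mathbb E\|y_K-z\|^2+2\gamma(\phi_K-\phi(z))+S_1+\tfrac14\mathbb E\|y_1-y_0\|^2\le\|x-z\|^2+\sum_ke_k.$$

Lemma 2 yields (6), and Lemma 3 yields (7). ∎

## Appendix B. Proof of Theorem 2

We condition on the state at the start of a round. The symbol $\operatorname{avg}$ denotes the mean over all clients, and a superscript $+$ denotes an updated quantity.

**Case (a).** Let $\Psi=\|\theta-\theta^*\|^2+\gamma^2\operatorname{avg}\|h_i-h_i^*\|^2$. By (4) and (9),

$$\mathbb E\Psi^+=\operatorname{avg}\mathbb E\|a_i^+-a_i^*\|^2\le(1-\min(\alpha,\beta))\Psi+3\nu.$$

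**Case (b).** We use a potential of the kind introduced for Point-SAGA (Defazio, 2016). Let $v_i=\gamma(c_i-h_i^*)$, $\bar v=\operatorname{avg}v_i$, $u_i=v_i-\bar v$, and

$$\Psi=\|\theta-\theta^*\|^2+\frac{\eta_gM}m\operatorname{avg}\|v_i\|^2.$$

For every client, let $y_i$ and $v_i'=u_i+\theta-y_i$ be the values it would obtain if sampled. Its message would satisfy $a_i-a_i^*=\theta-\theta^*-v_i'$, so its dissipation is

$$P_i=\|u_i\|^2+3\nu+2\langle\theta-\theta^*,\mathbb Ev_i'\rangle-\mathbb E\|v_i'\|^2.$$

We have $\operatorname{avg}(y_i-\theta)=-\operatorname{avg}v_i'$ and $\operatorname{avg}\|v_i\|^2=\operatorname{avg}\|u_i\|^2+\|\bar v\|^2$. Uniform sampling and Jensen's inequality give

$$\begin{aligned}\frac{\mathbb E\Psi^+-\Psi}{\eta_g}&\le\operatorname{avg}\mathbb E\big[-2\langle\theta-\theta^*,v_i'\rangle+\eta_g\|y_i-\theta\|^2+\|v_i'\|^2-\|v_i\|^2\big]\\&\le3\nu-\|\bar v\|^2-(1-4H\eta_g)\operatorname{avg}P_i\\&\le3\nu-\tfrac\alpha2\|\theta-\theta^*\|^2-\tfrac\beta2\operatorname{avg}\|v_i\|^2.\end{aligned}$$

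The last two lines use the second and first parts of (9), respectively.

In both cases, $\mathbb E\Psi^+\le(1-\rho)\Psi+3\eta_g\nu$. Initially $\Psi\le R^2+\frac Mm\gamma^2\zeta^2$, and unrolling the recursion proves the theorem. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Additional Notation

Let

$$E_i(t)=\|a_i(t)-a_i^*\|^2,\qquad X(t)=\|\theta(t)-\theta^*\|^2,\qquad Y_i(t)=\gamma_i^2\|h_i(t)-h_i^*\|^2.$$

Equation (4) states that $\sum_id_iE_i=\sum_id_i(X+Y_i)$ at all times. On $[0,2\tau_i)$, the function $E_i$ equals a constant $E_i^0\le(R+\gamma_i\zeta_i)^2$. By Jensen's inequality,

$$\|x_i^j-\theta^*\|^2\le\frac1{\tau_i}\int_{I_i^{j-1}}X,\qquad\gamma_i^2\|h_i^j-h_i^*\|^2\le\frac1{\tau_i}\int_{I_i^{j-1}}Y_i.\tag{10}$$

We set $n_i=\lfloor N_i\rfloor$. For the analysis, we let the algorithm continue after time $T$.

### C.2 Proof of Theorem 3

**Energy balance.** For $1\le j\le n_i$, equations (8) and (10) give

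$$\mathbb E\Big[\int_{I_i^{j+1}}E_i+2\gamma_i\tau_iD_i(y_i^j)\Big]\le\mathbb E\int_{I_i^{j-1}}(X+Y_i)+\tau_i\nu_i.$$

Sum over $j$, multiply by $p_i/(\gamma_iT)$, and sum over $i$. The integrals over $[0,T]$ cancel by (4). Define

$$b_i=\frac1{\gamma_iT}\Big[2\tau_iE_i^0+\int_{n_i\tau_i}^TY_i+\int_T^{(n_i+2)\tau_i}E_i\Big],\qquad\hat y_i=\theta^*+\frac1{N_i}\sum_{j=1}^{n_i}(y_i^j-\theta^*).$$

The point $\hat y_i$ is a convex combination of $\theta^*$ and the $y_i^j$, so $D_i(\hat y_i)\le N_i^{-1}\sum_jD_i(y_i^j)$. The remaining terms therefore give

$$\sum_ip_i\mathbb E\big[b_i+2D_i(\hat y_i)\big]\le\Phi:=\sum_ip_i\Big[\frac{4E_i^0}{\gamma_iN_i}+4\bar\eta_i\Sigma_i\Big].\tag{11}$$

**Agreement between clients.** Algorithm 1 gives $y_i^j=x_i^j+a_i^{j+1}-a_i^{j-1}$. We telescope this identity and use $a_i(t)=\theta(t)-\gamma_ih_i(t)$ on $[n_i\tau_i,T]$ to obtain

$$T(\hat y_i-\bar\theta)=-2\tau_i(\theta^0-a_i^*)-\int_{n_i\tau_i}^T\gamma_i(h_i(t)-h_i^*)\,dt+\int_T^{(n_i+2)\tau_i}(a_i(t)-a_i^*)\,dt.$$

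The right side is an integral over a total length $4\tau_i$. By Cauchy–Schwarz,

$$\|\hat y_i-\bar\theta\|^2\le4\gamma_ib_i/N_i.\tag{12}$$

**Conclusion.** The function $D_i$ satisfies Assumption 1. Apply it at $\hat y_i$ to the points $\bar\theta$ and $2\hat y_i-\bar\theta$, and add the two inequalities. The linear terms cancel and $D_i\ge0$, so

$$\begin{aligned}D_i(\bar\theta)&\le2D_i(\hat y_i)+L_i\|\hat y_i-\bar\theta\|^2+4G_i\|\hat y_i-\bar\theta\|\\&\le2D_i(\hat y_i)+5b_i+16\gamma_iG_i^2/N_i.\end{aligned}$$

The second line uses (12), $\gamma_iL_i\le N_i$, and Young's inequality. By (11), the expected error is at most $5\Phi+16\sum_ip_i\gamma_iG_i^2/N_i$. Substituting $E_i^0\le2R^2+2\gamma_i^2\zeta_i^2$ proves the bound.

For SCAFFOLD, take $\tau_i=1$ and $T=2N$, and give the two interleaved runs the same samples, so that they coincide. The proof still applies, because it only requires the samples of each update to be independent of the inputs of that update. ∎

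### C.3 Proof of Theorem 4

A point of $I_i^{j+1}$ exceeds a point of $I_i^{j-1}$ by at most $3\tau_i$. Hence (9) and (10) give

$$\mathbb E\int_{I_i^{j+1}}e^{\lambda t}E_i\,dt\le e^{3\lambda\tau_i}\,\mathbb E\int_{I_i^{j-1}}e^{\lambda t}\big[(1-\alpha_i)X+(1-\beta_i)Y_i+3\nu_i\big]dt.$$

Since $3\lambda\tau_i\le\beta_i\le1/8$, we have

$$e^{3\lambda\tau_i}\le\tfrac76,\qquad e^{3\lambda\tau_i}(1-\beta_i)\le1,\qquad e^{3\lambda\tau_i}(1-\alpha_i)\le1-\alpha_i+4\lambda\tau_i.$$

Summing over $1\le j\le n_i$ and adding the first two periods gives

$$\mathbb E\int_0^Te^{\lambda t}E_i\,dt\le\tfrac73\tau_iE_i^0+\mathbb E\int_0^Te^{\lambda t}\big[(1-\alpha_i+4\lambda\tau_i)X+Y_i+\tfrac72\nu_i\big]dt.$$

Multiply by $d_i$ and sum over $i$. Equation (4) and the bound $\lambda\sum_id_i\tau_i\le\bar\alpha/8$ yield

$$\frac{\bar\alpha}2\,\mathbb E\int_0^Te^{\lambda t}X\,dt\le\frac{7\bar\alpha}{24\lambda}\max_iE_i^0+\frac72\,\frac{e^{\lambda T}-1}\lambda\sum_id_i\nu_i.$$

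Divide by $\bar\alpha(e^{\lambda T}-1)/(2\lambda)$ and apply Jensen's inequality. ∎

## Appendix D. Proof of Theorem 5

We hide the solution along random orthonormal directions, in the manner of Nemirovski (1994) and Woodworth and Srebro (2016). The new ingredient is that each client links these directions at a range proportional to its update time. All clients then reveal directions at the same speed, while their contributions to the error add up.

### D.1 Common Construction

Every update of client $i$ contains a slot $[l\tau_i/2,(l+1)\tau_i/2]$ with $l$ an integer. A scheme can therefore be simulated by one that makes $K_i$ queries in each such slot, and we assume this fixed schedule.

Take $\theta^0=0$, an integer $k\ge24\max_iK_iN_i$, and a small $\delta>0$. Let $v_1,\dots,v_k$ be a uniformly random orthonormal family in dimension $n$. Set

$$b=R/\sqrt k,\qquad\theta^*=b\sum_jv_j,\qquad x_j=\langle v_j,\theta\rangle,$$

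with the convention $x_j=b$ for $j\le0$. The *front* $F(t)=kt/(2T)$ advances by $k/(4N_i)$ during a slot of client $i$.

Below we construct convex, nonnegative, $(G_i/2)$-Lipschitz functions $f_i$ that vanish at $\theta^*$. The losses are

$$\mathcal L_i(\theta)=\max\{f_i(\theta),\,G_i(\|\theta\|-2R)\},$$

and the oracle returns the subgradient of least norm. These losses are $G_i$-Lipschitz and attain their minimum $0$ at $\theta^*$. For $\|\theta\|>5R$, the second entry is strictly larger. Such a query reveals nothing, and such an output has error at least $3R\sum_ip_iG_i$.

We assign to each query a deterministic index set $U$ and a truncated version of $f_i$. The output is assigned $U=\{j\le k/2\}$. We call a query or the output *regular* if its norm exceeds $5R$, or if $|x_j|\le\delta$ for all $j\in\{1,\dots,k\}\setminus U$. Terms written $\mathcal O(\delta)$ may depend on every parameter except $n$.

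### D.2 The Cost of Communication

The balance condition lets us split the clients into groups $A$ and $B$, each carrying between one third and two thirds of $\sum_ip_iG_i$. Scaling down the heavier group gives weights $w_i\in[p_iG_i/2,\,p_iG_i]$ with $\sum_Aw_i=\sum_Bw_i$.

Let $\ell_i$ be the largest odd integer at most $k/(4N_i)$, so that $\ell_i-1\ge k/(8N_i)$. The *edges* of client $i$ are the pairs $(j,j+\ell_i)$ with $1\le j+\ell_i\le k$, where $j$ is even if $i\in A$ and odd if $i\in B$. Define

$$f_i(\theta)=\frac{w_i}{2p_i\sqrt k}\sum_{\text{edges of }i}\max\{x_j-x_{j+\ell_i}-3\delta,\,0\}.$$

The edges of a client are disjoint because $\ell_i$ is odd. Hence $f_i$ is $(G_i/2)$-Lipschitz.

**Truncation.** In a slot starting at time $s$, keep only the edges with $j\le F(s)$. For every query of this slot, let $U$ consist of the indices up to $F(s)$ and the endpoints of the kept edges. The truncated function involves only indices in $U$, all of which are at most $F(s+\tau_i/2)$. Both endpoints of a deleted edge lie outside $U$. The truncated and true losses therefore agree near a regular query.

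**Error.** Consider a regular output of norm at most $5R$, and bound each maximum below by its first entry. In $\sum_ip_if_i$, the coefficient of $x_j$ for $1\le j\le k/2$ is then proportional to $\sum_Aw_i-\sum_Bw_i=0$. Larger indices contribute $\mathcal O(\delta)$. Client $i$ has at least $(\ell_i-1)/2$ edges with $j\le0$. Thus

$$\mathcal L(\hat\theta)\ge\frac b{2\sqrt k}\sum_iw_i\frac{\ell_i-1}2-\mathcal O(\delta)\ge\frac R{64}\sum_i\frac{p_iG_i}{N_i}-\mathcal O(\delta).\tag{13}$$

### D.3 The Cost of Local Work

For the second instance, let $\ell_i=\lfloor k/(8K_iN_i)\rfloor\ge k/(16K_iN_i)$, and define

$$f_i(\theta)=\frac{G_i}2\max\Big\{0,\ \max_{1\le r\le k/\ell_i}\ \frac1{\sqrt{\ell_i}}\sum_{j=(r-1)\ell_i+1}^{r\ell_i}(b-x_j-3r\delta)\Big\}.$$

**Truncation.** In a slot starting at time $s$, let $r_0=\lceil F(s)/\ell_i\rceil$. For its $q$-th query, take $U=\{j\le(r_0+q-1)\ell_i\}$ and keep the blocks $r\le r_0+q$. At a regular query of norm at most $5R$, the offsets $3r\delta$ make every deleted block strictly smaller than block $r_0+q$. The truncated and true losses therefore agree near any regular query. The largest index used in the slot is at most $F(s)+(K_i+1)\ell_i\le F(s+\tau_i/2)$.

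**Error.** The last block of each client lies beyond $k/2$. A regular output of norm at most $5R$ thus satisfies

$$\mathcal L(\hat\theta)\ge\sum_i\frac{p_iG_i}2\,b\sqrt{\ell_i}-\mathcal O(\delta)\ge\frac R8\sum_i\frac{p_iG_i}{\sqrt{K_iN_i}}-\mathcal O(\delta).\tag{14}$$

### D.4 Proof of Theorem 5

For either instance, run the scheme with the truncated oracles. By induction on the queries, what the server knows at time $t$ depends only on the scheme's random seed and on the $v_j$ with $j\le F(t)$. Likewise, each query and the output depend only on the seed and on $(v_j)_{j\in U}$.

Given these variables, any other $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. By Chebyshev's inequality, a given query or the output fails to be regular with probability at most $25kR^2/(\delta^2(n-k))$. The number of queries does not depend on $n$. All queries and the output are therefore regular with probability tending to one as $n\to\infty$, uniformly over schemes. On this event, the truncated and true runs coincide.

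The error is always nonnegative, and $\max(u/64,\,v/8)\ge(u+v)/72$ for $u,v\ge0$. Choose the instance with the larger of the bounds (13) and (14), then take $\delta$ small and $n$ large. The claimed bound holds on average over the orthonormal family, hence for at least one such family. ∎

## Appendix E. Proof of Proposition 1

We use a piecewise quadratic loss, as Glasgow et al. (2022) did for FedAvg. In dimension one, let $s=1/(12\gamma)$, $\theta^0=0$, and

$$\mathcal L_i(x)=\tfrac s2x^2+\tfrac s2\min(x,0)^2,\qquad\mathcal L_i'(x)=\tfrac s2(3x-|x|).$$

The gradient noise is $\mathcal N(0,\sigma^2)$. This loss is $2s$-smooth and $s$-strongly convex, and $\mu\le s\le L/2$.

Let $y_k^n$ be the iterates of one client in round $n$. Denote by $A$, $B$, and $C$ the averages of $\mathbb E|y_k^n|$, $\mathbb Ey_k^n$, and $\mathbb E\theta^n$ over $n<N$ and $0\le k<K$. The control variates sum to zero, so by symmetry each has mean zero. Telescoping the updates gives

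$$\frac s2(3B-A)=-\frac{\mathbb E\theta^N}{\gamma N}.$$

The right side tends to zero by Theorem 2, so $B=A/3+o(1)$.

Write $y_k^n=\theta^n+k\eta_lh^n+Z_k^n-r_k^n$, where $r_k^n=\eta_l\sum_{j<k}\mathcal L_i'(y_j^n)$ and $Z_k^n\sim\mathcal N(0,k\eta_l^2\sigma^2)$ is independent of $(\theta^n,h^n)$. Since $|\mathcal L_i'(x)|\le2s|x|$, the average of $\mathbb E|r_k^n|$ is at most $2s\gamma A=A/6$. Taking means gives

$$C\ge B-A/6=A/6+o(1).$$

An independent shift cannot decrease the mean absolute value of a centered Gaussian. Therefore

$$\frac76A\ge\frac1K\sum_{k<K}\eta_l\sigma\sqrt{2k/\pi}=\Omega(\eta_l\sigma\sqrt K).$$

By Jensen's inequality, the expected loss of the averaged model is at least $sC^2/2$. Its lower limit is $\Omega(s\eta_l^2\sigma^2K)=\Omega(\eta_l\sigma^2)$. ∎

## References

Alghunaim, S. A. (2024). Local exact-diffusion for decentralized optimization and learning. *IEEE Trans. Automatic Control*.

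Anderson, R. J. and Spong, M. W. (1989). Bilateral control of teleoperators with time delay. *IEEE Trans. Automatic Control*.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*.

Condat, L., Agarský, I., Malinovsky, G., and Richtárik, P. (2023). TAMUNA: Doubly accelerated federated learning with local training, compression, and partial participation. Preprint.

Defazio, A. (2016). A simple practical accelerated method for finite sums. *NeurIPS*.

Fraboni, Y., Vidal, R., Kameni, L., and Lorenzi, M. (2022). A general theory for federated optimization with asynchronous and heterogeneous clients updates. arXiv:2206.10189.

Glasgow, M., Yuan, H., and Ma, T. (2022). Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*.

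Grudzień, M., Malinovsky, G., and Richtárik, P. (2023). Can 5th generation local training methods support client sampling? Yes! *AISTATS*.

Hatanaka, T., Chopra, N., Ishizaki, T., and Li, N. (2018). Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Trans. Automatic Control*.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.

Lan, G., Lee, S., and Zhou, Y. (2020). Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming*.

Mahran, A., Maranjyan, A., and Richtárik, P. (2026). Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434.

Mangold, P., Durmus, A., Dieuleveut, A., and Moulines, E. (2025). Scaffold with stochastic gradients: New analysis with linear speed-up. *ICML*.

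Mangold, P. and Moulines, E. (2025). A sharper analysis of Scaffold on quadratics. Preprint.

Maranjyan, A. and Richtárik, P. (2025). Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Mishchenko, K., Iutzeler, F., Malick, J., and Amini, M.-R. (2018). A delay-tolerant proximal-gradient algorithm for distributed learning. *ICML*.

Mishchenko, K., Malinovsky, G., Stich, S., and Richtárik, P. (2022). ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.

Pathak, R. and Wainwright, M. J. (2020). FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*.

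Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2018). Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

Tyurin, A. and Richtárik, P. (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. Preprint.

Zhang, J. and Jaillet, P. (2025). Multi-timescale gradient sliding for distributed optimization. Preprint.
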